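\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\ee}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\rr}{\mathbb R}
\newcommand{\CC}{\mathcal C}
\newcommand{\GG}{\mathcal G}
\newcommand{\NN}{\mathbf N}
\newcommand{\mm}{\mathfrak m}
\newcommand{\la}{\lambda}
\newcommand{\LS}{\mathbf{LS}}
\newcommand{\TT}{\mathbf T}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title[Critical dimensions for the stochastic wave equation]
{Critical dimensions for transportation cost-information inequalities
for the stochastic wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

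\begin{document}
\maketitle

\noindent{\bf Abstract:}
We consider the wave equation on $\rr^d$ with smooth initial data, a drift
$b(t,u)$ whose first two derivatives in $u$ are bounded, and an additive
Gaussian noise, white in time, with spatial covariance $|x|^{-\beta}$,
$0<\beta<\min(2,d)$. We study the law of the solution on bounded space-time
regions under the uniform norm. The logarithmic Sobolev inequality holds for
all such equations if and only if $d\le3$, Talagrand's $T_2$ inequality if and
only if $d\le4$, and the $T_1$ inequality if and only if $d\le5$. The
counterexamples in dimensions $4$ and $5$ have bounded, time-dependent drifts.
For $d\ge6$ the sine-Gordon equation is a counterexample.

\vskip0.3cm
\noindent{\bf Keywords:} Stochastic wave equation; Transportation
cost-information inequality; Logarithmic Sobolev inequality; Focusing.

\vskip0.3cm
\noindent{\bf MSC:} 60H15; 60E15; 35L71.

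\section{Introduction}

This paper determines the spatial dimensions $d$ in which three classical
Gaussian inequalities hold, in the uniform norm on bounded regions, for the
stochastic wave equation
\begin{equation}\label{SPDE}
\begin{cases}
\left(\frac{\partial^2}{\partial t^2}-\Delta\right)u(t,x)
   =b\big(t,u(t,x)\big)+\dot F(t,x),\\
u(0,x)=\nu_1(x),\qquad \frac{\partial}{\partial t}u(0,x)=\nu_2(x),
\end{cases}
\end{equation}
on $[0,T]\times\rr^d$. The drift $b$ has bounded first and second derivatives
in $u$, the initial data are smooth, and the Gaussian noise $\dot F$ is white
in time and spatially homogeneous.

For $d\le3$ the fundamental solution of the wave equation is a positive
measure, and existence and regularity of random field solutions are well
understood \cite{Dal,DS}. For $d\ge4$ it is a distribution of positive order,
and a bounded source can focus into an unbounded wave (compare \cite{Lit}).
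D. Conus and R. Dalang \cite{CD} constructed square integrable solutions in
all dimensions, with higher moments and H\"older continuity in an affine
case. See \cite{Ebi} for later results and for the difficulties caused by the
loss of positivity.

The inequalities in question are the following. Let $E$ be a separable Banach
space. For probability measures $\pi,\pi'$ on $E$, let $W_p(\pi',\pi)$ be the
infimum of $(\ee\|Y'-Y\|^p)^{1/p}$ over all pairs with $Y'\sim\pi'$ and
$Y\sim\pi$. Let $\mathbf H(\pi'|\pi)=\int\log\frac{d\pi'}{d\pi}\,d\pi'$ if
$\pi'\ll\pi$, and $+\infty$ otherwise. For $\phi:E\to\rr$ put
$|\nabla\phi|(x)=\limsup_{y\to x}|\phi(y)-\phi(x)|/\|y-x\|$.

\begin{definition}
The measure $\pi$ satisfies $\TT_p(C)$ if
$W_p(\pi',\pi)^2\le2C\,\mathbf H(\pi'|\pi)$ for all $\pi'$. It satisfies the
logarithmic Sobolev inequality $\LS(C)$ if, for all bounded Lipschitz $\phi$,
$$
\Ent_\pi(\phi^2):=\int\phi^2\log\frac{\phi^2}{\int\phi^2d\pi}\,d\pi
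\le2C\int|\nabla\phi|^2d\pi .
$$
We write $\TT_p$ or $\LS$ if this holds for some finite $C$.
\end{definition}

These inequalities form the hierarchy $\LS\Rightarrow\TT_2\Rightarrow\TT_1$
\cite{OV,BGL}. The second goes back to M. Talagrand \cite{Tal}, and the third
is equivalent to Gaussian concentration \cite{BG}. P. Cattiaux and A. Guillin
\cite{CG} separated $\TT_2$ from $\LS$ by means of an oscillating potential on
the line; see also \cite{Goz}.

On path spaces, $\TT_2$ was proved for Gaussian measures in \cite{FU}, for
diffusions in \cite{DGW}, and for parabolic equations in \cite{WZ,BH,KS,SZ},
among others. The work closest to ours is that of Y. Li and X. Wang
\cite{LW}, who obtained $\TT_2$ in the uniform norm for \eqref{SPDE} with
$d=3$ and a Lipschitz drift. They combine Girsanov's theorem with Gronwall's
lemma, which applies because the fundamental solution is positive, and they
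point out that three-dimensional methods do not carry over to $d\ge4$. For
Gaussian functionals that are not Lipschitz, weaker transportation
inequalities are obtained in \cite{Rie,GJ}. We know of no earlier
transportation inequality in the uniform norm for a nonlinear wave equation
with $d\ge4$.

We show that each inequality of the hierarchy has its own critical dimension.
For Riesz noise, the table says whether the inequality holds on bounded
regions for every drift and all initial data of the above kind.
$$
\begin{array}{c|cccc}
      & d\le3      & d=4        & d=5        & d\ge6\\ \hline
\LS   & \text{yes} & \text{no}  & \text{no}  & \text{no}\\
\TT_2 & \text{yes} & \text{yes} & \text{no}  & \text{no}\\
\TT_1 & \text{yes} & \text{yes} & \text{yes} & \text{no}
\end{array}
$$
The first column follows from the argument of \cite{LW}. The other three are
the contribution of this paper.

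Here is a heuristic explanation. A fluctuation of the noise of size $\la$ can
concentrate the source $b(t,u)$ in a layer of thickness $1/\la$ along a light
cone. This layer focuses into a peak of height $\la^{(d-3)/2}$. A bounded
change of $\la$ displaces the peak, and changes the logarithm of the
probability by $O(\la)$. For such a change $\LS$ allows the path to move by
$O(1)$ and $\TT_2$ by $O(\la^{1/2})$, while $\TT_1$ only requires the height
to be $O(\la)$. This gives $d\le3$, $d\le4$ and $d\le5$. In particular, both
new positive results are endpoint results. Their proof replaces positivity by
a martingale decomposition along the frequencies of the noise.

Section 2 contains the hypotheses and the statements. All proofs are in
Section 3.

\section{Framework and main results}

\subsection{Framework}
Write $\hat\varphi(\xi)=\int e^{-i\xi\cdot x}\varphi(x)dx$. The noise $F$ is
the centered Gaussian process with covariance
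$$
\ee[F(\varphi)F(\psi)]=\int_0^T\!\!\int_{\rr^d}
\hat\varphi(s,\xi)\overline{\hat\psi(s,\xi)}\,\mu(d\xi)\,ds,
$$
where $\mu$ is a symmetric nonnegative measure.

\vskip0.3cm
{\bf Hypothesis (H)}: There are $K>0$ and $\beta\in(0,2)$ such that:
\begin{itemize}
\item[(H.1)] $b:[0,T]\times\rr\to\rr$ is continuous, is of class $\CC^2$ in
$u$, and $|b(t,0)|+|\partial_ub|+|\partial_u^2b|\le K$.
\item[(H.2)] $\mu(B(\xi,1))\le K(1+|\xi|)^{\beta-d}$ for all $\xi\in\rr^d$.
\item[(H.3)] $\nu_1,\nu_2\in\CC^\infty(\rr^d)$.
\end{itemize}
\vskip0.3cm

The main example is the \emph{Riesz noise}, with spatial covariance
$|x|^{-\beta}$, $0<\beta<\min(2,d)$, and $\mu(d\xi)=c|\xi|^{\beta-d}d\xi$.
We put $\alpha=1-\beta/2$, and we write $b(u),b'(u),b''(u)$ for $b(t,u)$ and
its derivatives in $u$.

Fix $R>T$. We work on the truncated cone
$$
\Lambda=\Lambda_R=\{(t,x):\ 0\le t\le T,\ t+|x|\le R\},
$$
and $\|\cdot\|_\infty$ is the essential supremum over $\Lambda$. Every
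bounded subset of $[0,T]\times\rr^d$ lies in such a cone. Let
$\hat G(t,\xi)=\sin(t|\xi|)/|\xi|$ and $\GG f(t)=\int_0^tG(t-s)*f(s)ds$. By
finite speed of propagation, $\GG f$ on $\Lambda$ depends only on $f$ on
$\Lambda$. Convolution with $G(t)$ has norm $t$ on $L^2$. Picard iteration
therefore gives, for each $z\in L^2(\Lambda)$, a unique
$u=\Psi(z)\in L^2(\Lambda)$ such that
\begin{equation}\label{mild}
u=z+\GG b(u).
\end{equation}

Let $w$ be the free wave with data $\nu=(\nu_1,\nu_2)$, and let
$Z(t,x)=\int_0^t\int G(t-s,x-y)F(ds,dy)$. The function
$1_{s<t}\hat G(t-s,\xi)e^{i\xi\cdot x}$ is bounded by $C(1+|\xi|)^{-1}$ and
is uniformly Lipschitz in $(t,x)$. Moreover
$\int(1+|\xi|)^{\alpha-2}\mu(d\xi)<\infty$ by (H.2). Hence
\begin{equation}\label{incr}
\ee|Z(t,x)-Z(t',x')|^2\le C(|t-t'|+|x-x'|)^{\alpha},
\end{equation}
and $Z$ is a.s. H\"older continuous of order $\alpha/4$ on $\Lambda$. The
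mild solution of \eqref{SPDE} is $u=\Psi(w+Z)$. When it has a continuous
version, $\pp_\nu$ denotes its law on $(\CC(\Lambda),\|\cdot\|_\infty)$.

\subsection{Main results}

\begin{thm}\label{pos}
Assume {\rm(H)} and $d\le5$. Then $u$ has a continuous version, and there is
a finite constant $C=C(d,T,R,K,\beta,\nu)$ such that:
\begin{itemize}
\item[(a)] if $d\le3$, then $\pp_\nu$ satisfies $\LS(C)$;
\item[(b)] if $d\le4$, then $\pp_\nu$ satisfies $\TT_2(C)$;
\item[(c)] if $d\le5$, then $\pp_\nu$ satisfies $\TT_1(C)$.
\end{itemize}
\end{thm}

\begin{thm}\label{neg}
Let $F$ be the Riesz noise with any $\beta\in(0,2)$, let $\nu_1=\nu_2=0$, and
let $R>T>0$ be arbitrary.
\begin{itemize}
\item[(a)] If $d\in\{4,5\}$, there is a bounded continuous drift $b(t,u)$,
with bounded $u$-derivatives of all orders, for which $\pp_\nu$ does not
satisfy $\LS$. If $d=5$, this law does not satisfy $\TT_2$ either.
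\item[(b)] If $d\ge6$ and $b(t,u)=\sin u$, then for some $C$ and all large
$r$,
$$
\pp(\|u\|_\infty\ge r)\ge\exp\big(-Cr^{4/(d-3)}\big).
$$
In particular, $u$ has no continuous version whose law satisfies $\TT_1$,
$\TT_2$ or $\LS$.
\end{itemize}
\end{thm}

The dual form of $\TT_1$ \cite{BG} and the tensorization of $\TT_2$
\cite{Tal} turn Theorem \ref{pos} into concentration estimates.

\begin{cor}
Assume {\rm(H)}, and let $u_1,u_2,\dots$ be independent copies of $u$.
\begin{itemize}
\item[(a)] If $d\le5$ and $\phi$ is $1$-Lipschitz on $\CC(\Lambda)$, then
$$
\pp\big(\phi(u)-\ee\phi(u)>r\big)\le e^{-r^2/(2C)},\qquad r\ge0 .
$$
\item[(b)] If $d\le4$, the same bound holds for $\phi(u_1,\dots,u_n)$, with
$C$ independent of $n$, whenever $\phi$ is $1$-Lipschitz for the norm
$(\sum_i\|u_i\|_\infty^2)^{1/2}$.
\end{itemize}
\end{cor}

\begin{remark}
For $d=4$, the law in Theorem \ref{neg}(a) satisfies $\TT_2$ but not $\LS$.
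It is therefore not a Lipschitz image of a Gaussian measure, and Theorem
\ref{pos}(b) cannot be obtained from a pathwise Lipschitz bound as in
\cite{LW}. On the other hand, \cite{LW} treats Lipschitz drifts on the whole
of $\rr^3$. We do not know whether, for $d=4$, the bound on $b''$ can be
dropped or $C$ can be taken independent of $R$. Nor do we know whether the
drift in Theorem \ref{neg}(a) can be taken independent of $t$.
\end{remark}

\section{The proof}

The constants $C,c>0$ may change from line to line, and $\|\cdot\|_{(p)}$ is
the $L^p$ norm of a random variable. Standard facts about Gaussian measures
(isoperimetry, concentration, hypercontractivity, and the theorems of Dudley,
Fernique and Cameron--Martin) can be found in \cite{Bog}.

\subsection{An important lemma}
The following criterion gives $\TT_2$ for certain non-Lipschitz images of the
standard Gaussian measure $\gamma$ on $\rr^m$. The idea of splitting a
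density into a bounded part, treated by a Poincar\'e inequality, and a large
part comes from \cite{CG}. Related conditions appear in \cite{Goz} for
measures on the line, and in \cite{BNT} for functions with a sub-Gaussian
gradient. Step 2 below is the known transport-variance inequality
\cite{Din,Liu}, whose short proof we include.

\begin{lem}\label{crit}
Let $E$ be a separable Banach space, $\Phi\in\CC^1(\rr^m;E)$, and $q$ a
seminorm on $\rr^m$. Let $M\ge0$ be a Borel function with
$\|M\|_{L^p(\gamma)}\le A\sqrt p$ for all $p\ge2$. Assume that
$\|D\Phi\|\le M$, that $q\le M$, and that
\begin{equation}\label{holder}
\|\Phi(g)-\Phi(g')\|^2\le\big(M(g)+M(g')\big)\,q(g-g'),\qquad g,g'\in\rr^m.
\end{equation}
Then $\pi=\Phi_*\gamma$ satisfies $\TT_2(CA^2)$, where $C$ is universal.
\end{lem}

\begin{proof}
If $g\sim\gamma$ and $S$ is any event with $\pp(S)\le e^{-k}$, $k\ge0$, then
H\"older's inequality with $p=2+2k$ gives
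\begin{equation}\label{small}
\ee[M(g)^21_S]\le CA^2(1+k)e^{-k}.
\end{equation}

{\it Step 1: a Poincar\'e inequality.} Let $\phi$ be bounded and Lipschitz on
$E$, with median $0$ under $\pi$. Let $f$ be the positive or the negative
part of $\phi\circ\Phi$. Put $t_k=\min\{t\ge0:\gamma(f>t)\le2^{-k}\}$, so
that $t_1=0$, and $S_k=\{t_k<f<t_{k+1}\}$. For $t_k\le t<t_{k+1}$ we have
$2^{-k-1}<\gamma(f>t)\le2^{-k}$. Gaussian isoperimetry and the coarea
formula, followed by the Cauchy--Schwarz inequality and \eqref{small}, give
$$
c(t_{k+1}-t_k)2^{-k}\sqrt k\le\int_{S_k}|\nabla f|\,d\gamma
\le CA\sqrt{k2^{-k}}\Big(\int_{S_k}|\nabla\phi|^2\circ\Phi\,d\gamma\Big)^{1/2}.
$$
By Young's inequality for sequences,
$$
\int f^2d\gamma\le\sum_{k\ge1}2^{-k}t_{k+1}^2
\le C\sum_{k\ge1}2^{-k}(t_{k+1}-t_k)^2 .
$$
The sets $S_k$ are disjoint, so
$\Var_\pi\phi\le C_P\int|\nabla\phi|^2d\pi$ with $C_P=CA^2$.

{\it Step 2: densities in $L^2$.} Let $h\in L^2(\pi)$ be a probability
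density. For bounded Lipschitz $\phi$, the function
$Q_t\phi(x)=\inf_y\{\phi(y)+\|x-y\|^2/(2t)\}$ is Lipschitz in $(t,x)$, and
for each $x$ we have $\partial_tQ_t\phi\le-\frac12|\nabla Q_t\phi|^2$ for
a.e. $t$ \cite[Section 3]{AGS}. Put $\theta_t=1-(1-t)^2$ and
$D_t^2=\int|\nabla Q_t\phi|^2d\pi$. By Step 1,
\begin{align*}
\frac d{dt}\int Q_t\phi\,\big(1+\theta_t(h-1)\big)d\pi
&\le-\tfrac12(1-t)^2D_t^2+2(1-t)D_t\sqrt{C_P\Var_\pi h}\\
&\le2C_P\Var_\pi h .
\end{align*}
Integration over $[0,1]$ and Kantorovich duality give
$W_2(h\pi,\pi)^2\le4C_P\Var_\pi h$. By Jensen's inequality, every probability
density $f'$ on $(\rr^m,\gamma)$ then satisfies
\begin{equation}\label{chi}
W_2\big(\Phi_*(f'\gamma),\pi\big)\le CA\|f'-1\|_{L^2(\gamma)} .
\end{equation}

{\it Step 3: general densities.} Let $H=\mathbf H(\pi'|\pi)<\infty$ and
$f=\frac{d\pi'}{d\pi}\circ\Phi$. Put $f_0=f1_{f\le e}$ and, for $k\ge1$,
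$$
B_k=\{e^k<f\le e^{k+1}\},\quad f_k=f1_{B_k},\quad
\omega_k=\int f_kd\gamma,\quad\gamma(B_k)=e^{-l_k}.
$$
We discard the indices with $\gamma(B_k)=0$, and note that $l_k\ge k$. Since
$H=\int(f\log f-f+1)d\gamma$,
\begin{equation}\label{split}
\|f_0-1\|_{L^2(\gamma)}^2+\sum_{k\ge1}k\omega_k\le CH .
\end{equation}
Let $\rho_k=(1-2k/l_k)_+$ and $g'=\rho_kg+(1-\rho_k^2)^{1/2}g''$, where
$g,g''$ are independent with law $\gamma$. The move $g\to g'$ sends
$f_k\gamma$ to a measure $f_k'\gamma$. If $\rho_k=0$, then $f_k'=\omega_k$.
Otherwise, hypercontractivity and the inequality $2/(1+\rho^2)\ge2-\rho$ give
$$
\|f_k'\|_{L^2}^2\le\|f_k\|_{L^{1+\rho_k^2}}^2
\le e^{2k+2}e^{-l_k-2k}\le e^{2-k}\omega_k .
$$
Put $f'=f_0+\sum_{k\ge1}f'_k$. By \eqref{split} and $\sum_k\omega_k\le1$, we
have $\|f'-1\|_{L^2}\le C\sqrt H$.

It remains to estimate the cost of these moves. Conditionally on $g\in B_k$,
the variables $M(g)$, $M(g')$ and $q(g)$ have $L^2$ norms at most
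$CA\sqrt{l_k}$, by \eqref{small}. By independence, that of $q(g'')$ is at
most $CA$. Hence \eqref{holder} yields
\begin{align*}
\ee\big[f_k(g)\|\Phi(g)-\Phi(g')\|^2\big]
&\le CA^2\omega_k\sqrt{l_k}\Big((1-\rho_k)\sqrt{l_k}+\sqrt{1-\rho_k}\Big)\\
&\le CA^2k\omega_k .
\end{align*}
Leaving $f_0\gamma$ in place and using \eqref{split}, we obtain
$W_2(\pi',\Phi_*(f'\gamma))^2\le CA^2H$. The lemma follows from \eqref{chi}
and the triangle inequality.
\end{proof}

\subsection{Deterministic estimates}\label{secdet}
In Sections \ref{secdet} and \ref{secprob}, $d\in\{4,5\}$ and $\sigma=d/2-1$.
We assume there that all $u$-derivatives of $b$ of positive order are bounded
and jointly continuous. The constants will depend on $b$ only through $K$. A
function is called \emph{smooth} if all its $x$-derivatives are continuous in
$(t,x)$.

Let $\bar f(t,x,r)$ be the mean of $f(t,\cdot)$ over the sphere with center
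$x$ and radius $r$, and let $\Sigma_t=\{(x,r):r>0,\ t+|x|+r\le R\}$. With
suprema over $t\le T$ and $(x,r)\in\Sigma_t$, define
$$
\|f\|_X=\|f\|_{L^4(\Lambda)}+\sup r^{\sigma}\big(\overline{|f|^2}\big)^{1/2},
\qquad \|f\|_Y=\sup r^{2\sigma}\,\overline{|f|}.
$$
Then $\|f\|_Y\le C\|f\|_X\le C\|f\|_\infty$, and
\begin{equation}\label{prod}
\|f_1f_2\|_{L^2(\Lambda)}+\|f_1f_2\|_Y\le C\|f_1\|_X\|f_2\|_X .
\end{equation}
We also have
\begin{equation}\label{energy}
\|\GG f\|_X\le C\|f\|_{L^2(\Lambda)} .
\end{equation}
To see this, extend $f$ by zero. The energy inequality bounds $\GG f(t)$ in
$H^1(\rr^d)$. For $h\in H^1(\rr^d)$, integration along rays gives
$r^{d-2}\overline{h^2}(x,r)\le C\|\nabla h\|_{L^2}^2$. The $L^4$ bound is
Sobolev's inequality if $d=4$. If $d=5$, it is the Strichartz inequality
$\|\GG f\|_{L^4_{t,x}}\le C\|f\|_{L^1_tL^2_x}$ \cite{KT}.

\begin{lem}\label{diff}
Let $N(z)=b(\Psi(z))$. If $z$ is smooth, then $\Psi(z)$ and $N(z)$ are
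smooth. They depend smoothly on any finite set of parameters on which $z$
depends smoothly, and their derivatives are bounded by polynomials in the
uniform norms of the derivatives of $z$. Moreover
$\|N(z)\|_X\le C(1+\|z\|_\infty)$, and for smooth directions
$\zeta_1,\zeta_2$,
\begin{equation}\label{N}
\|N'(z)\zeta_1\|_X\le C\|\zeta_1\|_X,\qquad
\|N''(z)[\zeta_1,\zeta_2]\|_Y\le C\|\zeta_1\|_X\|\zeta_2\|_X,
\end{equation}
with $C$ independent of $z$.
\end{lem}

\begin{proof}
Let $\chi\in\CC_c^\infty(\rr^d)$ equal $1$ on $B(0,R)$. On $\Lambda$, the
function $\Psi(z)-z$ agrees with the solution of $v=\GG(\chi b(z+v))$. This
equation is locally well posed in $H^k$ for $k\ge3$, with smooth dependence
on parameters, so a priori bounds suffice. The energy inequality and
Gronwall's lemma bound $v$ in $L^\infty_tH^1$. The gradient of the source is
then in $L^2$, so $v\in L^\infty_tH^2$ and $\nabla v\in L^4$, as in
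\eqref{energy}. The Hessian of the source is then in $L^2$, so
$v\in L^\infty_tH^3\subset L^\infty$. From there on, Moser's inequality bounds
the $H^{k+1}$ norm by a polynomial in the $H^k$ norm. Derivatives in the
parameters solve linear equations with the bounded potential $\chi b'$, and
are estimated by Gronwall's lemma in $L^2$ and the same induction.

The first and second derivatives of $u=\Psi(z)$ in the directions $\zeta_i$
solve
$$
u_i=\zeta_i+\GG(b'(u)u_i),\qquad
u_{12}=\GG\big(b'(u)u_{12}+b''(u)u_1u_2\big).
$$
Gronwall's lemma in $L^2$ and \eqref{energy} give
$\|u\|_X\le C(1+\|z\|_X)$, $\|u_i\|_X\le C\|\zeta_i\|_X$ and
$\|u_{12}\|_X\le C\|u_1u_2\|_{L^2(\Lambda)}$. Since
$N'(z)\zeta_1=b'(u)u_1$ and
$N''(z)[\zeta_1,\zeta_2]=b'(u)u_{12}+b''(u)u_1u_2$, we conclude by
\eqref{prod}.
\end{proof}

For smooth $f$ with values in a Euclidean space, put
$$
|f|_{t,a}=\sup_{\Sigma_t}r^a|\bar f|,\qquad
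[f]_t=\sup_{\Sigma_t}r^{d/2}|\partial_r\bar f| .
$$
Here the absolute value is outside the mean, so cancellations are retained. We
write $L^3_t$ for $L^3([0,T],dt)$.

\begin{lem}\label{kirch}
We have $\|\GG f\|_\infty\le C\big\||f|_{t,\sigma}+[f]_t\big\|_{L^3_t}$. If
$d=4$, then also
\begin{equation}\label{interp}
\|\GG f\|_\infty^2\le C\big\||f|_{t,2}\big\|_{L^3_t}\,
\big\||f|_{t,1}+[f]_t\big\|_{L^3_t}.
\end{equation}
The constants do not depend on the dimension of the target space.
\end{lem}

\begin{proof}
Fix $(t,x)\in\Lambda$ and $s<t$. Put $\tau=t-s$ and
$k(\rho)=\tau\rho^3\bar f(s,x,\rho\tau)$. Kirchhoff's formula and the method
of descent show that $(G(\tau)*f(s))(x)$ equals
$$
\frac13k'(1)\quad(d=5),\qquad
\frac12\int_0^1\frac{\rho\,k'(\rho)}{\sqrt{1-\rho^2}}\,d\rho\quad(d=4).
$$
For $d=5$ we have $|k'(1)|\le3\tau^{-1/2}(|f|_{s,\sigma}+[f]_s)$. For $d=4$,
integrate by parts on $[0,1-\delta]$ only. The integral is then bounded by
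$C(\delta^{-1/2}\sup|k|+\delta^{1/2}\sup|k'|)$, with suprema over $[0,1]$.
Choose $\delta=\sup|k|/\sup|k'|$, which is at most $1$ since $k(0)=0$. As
$|k|\le\tau^{-1}|f|_{s,2}$ and $|k'|\le3|f|_{s,1}+[f]_s$, the bound becomes
$$
C\tau^{-1/2}|f|_{s,2}^{1/2}\big(|f|_{s,1}+[f]_s\big)^{1/2}.
$$
Both claims follow by H\"older's inequality in $s$, because
$\tau^{-1/2}\in L^{3/2}(0,T)$ and $|f|_{s,2}\le R|f|_{s,1}$.
\end{proof}

\subsection{Probabilistic estimates}\label{secprob}
We approximate the noise by a finite-dimensional one that is still stationary
in $x$. Divide $[-n,n)^d$ into cubes of side $1/n$, with centers $\xi_k$ and
$\mu$-masses $c_k^2$. The measures $\mu_n=\sum_kc_k^2\delta_{\xi_k}$ satisfy
the bound in (H.2) with a constant independent of $n$. Let $(\eta_l)$ be an
orthonormal basis of $L^2(0,T)$ made of continuous functions. Let
$e_1,\dots,e_m$ be the functions
$$
c_k\eta_l(t)\cos(\xi_k\cdot x),\qquad c_k\eta_l(t)\sin(\xi_k\cdot x),
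\qquad l\le n,
$$
and put $Z^n(h)=\sum_ih_i\GG e_i$ for $h\in\rr^m$. Let $g\sim\gamma$. By
Bessel's inequality, $Z^n(g)$ satisfies \eqref{incr} uniformly in $n$. Its
covariance converges to that of $Z$ by dominated convergence. Thus
$Z^n(g)\to Z$ in law in $\CC(\Lambda_R)$, for every $R$. All constants below
are independent of $n$.

Group the coordinates of $\rr^m$ into blocks. Block $0$ corresponds to
$|\xi_k|\le1$, and block $j\ge1$ to $2^{j-1}<|\xi_k|\le2^j$. Let $\ee_j$ be
the conditional expectation given the blocks $0,\dots,j$ of $g$, and put
$$
z=w+Z^n(g),\quad z_j=\ee_jz,\quad\Phi(g)=\Psi(z),\quad N=N(z),\quad
N_j=\ee_jN .
$$
If $h$ is supported in block $j$, then
\begin{equation}\label{CM}
\|\nabla^iZ^n(h)\|_X\le C2^{j(i-\sigma-\alpha)}|h|,\qquad i=0,1 .
\end{equation}
Indeed, take a Schwartz function $\psi\ge1_{B(0,R)}$ whose Fourier transform
is supported in the unit ball. For complex numbers $y_k$,
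\begin{align*}
\int\psi(x)\Big|\sum_ky_kc_ke^{i\xi_k\cdot x}\Big|^2dx
&\le C\sum_{|\xi_k-\xi_{k'}|<1}|y_k|c_{k'}\,|y_{k'}|c_k\\
&\le C\sum_k|y_k|^2\mu_n(B(\xi_k,1)).
\end{align*}
Since $d-\beta=2(\sigma+\alpha)$, integration in time and \eqref{energy} give
\eqref{CM}.

As $\sigma+\alpha>1$, summing \eqref{CM} over $j$ shows that
$\|\nabla Z^n(h)\|_X\le C|h|$ for every $h\in\rr^m$. Also
$\|Z^n(h)\|_\infty\le C|h|$, because $Z^n(g)$ has bounded variance. For
$i\le2$, the fields $2^{-ij}\nabla^i(z_j-w)$ satisfy \eqref{incr} uniformly
in $j$, so Dudley's theorem gives $\ee\|\nabla^iz_j\|_\infty\le C2^{ij}$. Put
$a_j=1+\|\nabla z_j\|_X$. By Gaussian concentration, for $p\ge2$,
\begin{equation}\label{aj}
\big\|\|\nabla^iz_j\|_\infty\big\|_{(p)}\le C\sqrt p\,2^{ij},\qquad
\|a_j\|_{(p)}\le C(2^j+\sqrt p).
\end{equation}
The last bound is a sum, and not a product, because $a_j$ is a $C$-Lipschitz
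function of $g$. This is what allows us to reach the endpoints.

\begin{lem}\label{key}
Let $p\ge p_0:=48/\alpha$ and $\tau_yf(t,x)=f(t,x+y)$.
\begin{itemize}
\item[(a)] $\|[N]_t\|_{(p)}\le C\sqrt p$ for all $t\le T$.
\item[(b)] $\sup_n\ee\|\tau_y\GG N-\GG N\|_\infty\to0$ as $y\to0$.
\item[(c)] If $d=4$, the norm of $D\Phi(g):\rr^m\to\CC(\Lambda)$ satisfies
$\big\|\|D\Phi\|\big\|_{(p)}\le C\sqrt p$.
\end{itemize}
\end{lem}

\begin{proof}
The set $\Sigma_t\subset\rr^{d+1}$ is convex and has a $2^{-4j}$-net with at
most $C2^{24j}$ points. Hence, for a random function $V$ on $\Sigma_t$ with
$\|\Lip V\|_{(p)}\le C\sqrt p\,2^{2j}$,
\begin{equation}\label{net}
\Big\|\sup_{\Sigma_t}|V|\Big\|_{(p)}
\le C2^{j\alpha/2}\sup_{\Sigma_t}\|V\|_{(p)}+C\sqrt p\,2^{-2j}.
\end{equation}

(a) The map $N(\cdot)$ commutes with spatial translations. The field $z-z_j$
is stationary in $x$ and independent of the blocks $0,\dots,j$. Therefore
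\begin{equation}\label{shift}
\tau_yN_j=\ee_jN(\tau_yz_j+z-z_j).
\end{equation}
Lemma \ref{diff} allows us to differentiate under $\ee_j$, and the
derivatives fall on the low frequencies only:
\begin{equation}\label{grad}
\begin{split}
\nabla N_j&=\ee_j\big[N'(z)\nabla z_j\big],\\
\nabla^2N_j&=\ee_j\big[N''(z)[\nabla z_j,\nabla z_j]+N'(z)\nabla^2z_j\big].
\end{split}
\end{equation}
Put $V_j=r^{2\sigma}\partial_r\bar N_j$. By \eqref{N} and
$2\sigma-1\ge\sigma$, we have on $\Sigma_t$
\begin{equation}\label{crude}
r^\sigma|\partial_r\bar N_j|\le Ca_j,\qquad
\Lip V_j\le C\big(a_j^2+\|\nabla^2z_j\|_\infty\big).
\end{equation}
The derivative of $\nabla N_j$ with respect to $g$, in a direction $h$ of
block $j$, is
$$
\ee_j\big[N''(z)[Z^n(h),\nabla z_j]+N'(z)\nabla Z^n(h)\big].
$$
By \eqref{N} and \eqref{CM}, the gradient of $V_j(x,r)$ in the variables of
block $j$ thus has length at most $C2^{-j(\sigma+\alpha)}(a_j+2^j)$.

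Now let $2^j\ge\sqrt p$. We apply the Gaussian inequality
$\|f-\ee f\|_{(p)}\le C\sqrt p\,\|\nabla f\|_{(p)}$ of Maurey and Pisier
\cite{Pis} in block $j$. Together with \eqref{aj}, it gives
$$
\|V_j(x,r)-V_{j-1}(x,r)\|_{(p)}\le C\sqrt p\,2^{j(1-\sigma-\alpha)}.
$$
By \eqref{aj} and \eqref{crude}, we may use \eqref{net}, and obtain
$$
\Big\|\sup_{\Sigma_t}|V_j-V_{j-1}|\Big\|_{(p)}
\le C\sqrt p\,2^{j(1-\sigma-\alpha/2)} .
$$
If $d=4$, this supremum is $[N_j-N_{j-1}]_t$. If $d=5$, we write
$r^{5/2}=(r^3)^{2/3}(r^{3/2})^{1/3}$ and use \eqref{crude} to get
\begin{equation}\label{five}
[N_j-N_{j-1}]_t\le C\sup_{\Sigma_t}|V_j-V_{j-1}|^{2/3}(a_j+a_{j-1})^{1/3}.
\end{equation}
In both cases $\|[N_j-N_{j-1}]_t\|_{(p)}\le C\sqrt p\,2^{-j\alpha/3}$. Since
$N_j=N$ for large $j$,
\begin{equation}\label{tail}
\|[N-N_j]_t\|_{(p)}\le C\sqrt p\,2^{-j\alpha/3}\qquad
\text{if }2^j\ge\sqrt p .
\end{equation}
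For the least such $j$, \eqref{crude} and \eqref{aj} give
$\|[N_j]_t\|_{(p)}\le C\sqrt p$. This proves (a).

(b) Let $|y|\le1$, and use the above estimates on $\Lambda_{R+1}$ with
$p=p_0$. By \eqref{N}, $|\tau_yN-N|_{t,\sigma}\le C\|\tau_yz-z\|_\infty$. By
\eqref{incr}, the expectation of this bound tends to $0$ uniformly in $n$.
The bounds \eqref{crude}, interpolated as in \eqref{five} if $d=5$, give
$\|[\tau_yN_j-N_j]_t\|_{(p_0)}\le C_j|y|^{2/3}$. Hence, by \eqref{tail},
$$
\|[\tau_yN-N]_t\|_{(p_0)}\le C2^{-j\alpha/3}+C_j|y|^{2/3}
$$
for all large $j$. Apply Lemma \ref{kirch} and Minkowski's inequality, and
let $y\to0$ and then $j\to\infty$.

(c) Now $\sigma=1$. Let $\NN=\nabla_gN$, a field with values in $\rr^m$, and
let $\NN_j=\ee_j\NN$. Then $\|D\Phi\|\le C+\|\GG\NN\|_\infty$. For every
fixed $h\in\rr^m$, we have as in \eqref{shift}
$$
\tau_y\NN_j\cdot h=\ee_j\big[N'(\tau_yz_j+z-z_j)\,\tau_yZ^n(h)\big].
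$$
We apply \eqref{N} to this identity and to its derivative at $y=0$, and then
take the supremum over $|h|\le1$. The result is
\begin{equation}\label{crude2}
|\NN_j|_{t,1}+[\NN_j]_t+\Lip(r^2\bar\NN_j)\le Ca_j .
\end{equation}

Fix $j\ge1$ and $(x,r)\in\Sigma_t$. The Jacobian of $r^2\bar\NN_j(t,x,r)$ in
the variables of block $j$ is the bilinear form
$$
B(h,h')=r^2\,\overline{\ee_jN''(z)[Z^n(h),Z^n(h')]}\,(t,x,r),
$$
where $h\in\rr^m$ and $h'$ is in block $j$. By \eqref{N} and \eqref{CM},
$|B(h,\cdot)|\le C2^{-j(1+\alpha)}\|Z^n(h)\|_\infty$. Its Hilbert--Schmidt
norm therefore satisfies
$$
\|B\|_{HS}^2=\int|B(h,\cdot)|^2\gamma(dh)\le C2^{-2j(1+\alpha)}.
$$
Regard $r^2|\bar\NN_j-\bar\NN_{j-1}|$ as a function of block $j$. Its
Lipschitz constant is at most $C2^{-j(1+\alpha)}$. So is its mean, by the
Gaussian Poincar\'e inequality applied to each component. Gaussian
concentration, \eqref{crude2} and \eqref{net} give
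$$
\big\||\NN_j-\NN_{j-1}|_{t,2}\big\|_{(p)}\le C\sqrt p\,2^{-j(1+\alpha/2)} .
$$
We insert this bound and \eqref{crude2} into \eqref{interp}. By the
Cauchy--Schwarz and Minkowski inequalities,
$$
\big\|\|\GG(\NN_j-\NN_{j-1})\|_\infty\big\|_{(p)}^2
\le C\sqrt p\,2^{-j(1+\alpha/2)}(2^j+\sqrt p)\le Cp\,2^{-j\alpha/2}.
$$
Finally $\|\GG\NN_0\|_\infty\le Ca_0$ by \eqref{crude2}. Summing over $j$
proves (c).
\end{proof}

\subsection{The proof of Theorem \ref{pos}}
\begin{proof}
If $d\le3$, then $G(t)$ is a positive measure of mass $t$. As in \cite{LW},
Gronwall's lemma shows that $\Psi$ is Lipschitz on $\CC(\Lambda)$. The
Gaussian law of $w+Z$ satisfies $\LS$ and $\TT_2$ \cite{Bog,FU}, and both
inequalities pass to Lipschitz images. Also, $\TT_2(C)$ implies $\TT_1(C)$.

Let $d\in\{4,5\}$. Mollify $b$ in $u$ at scale $1/n$ to obtain $b_n$. Let
$u^n=\Phi(g)$ be the solution of Section \ref{secprob} with drift $b_n$, and
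let $v^n=\GG b_n(u^n)$. Put
$$
q(g)=\|Z^n(g)\|_\infty,\qquad M_0(g)=1+q(g)+\|[N]_t\|_{L^3_t}.
$$
By \eqref{aj}, Lemma \ref{key}(a) and Minkowski's inequality,
$\|M_0\|_{(p)}\le C\sqrt p$ for all $p\ge2$. Lemmas \ref{diff} and
\ref{kirch} give $\|u^n\|_\infty\le CM_0$. Hence
\begin{equation}\label{gauss}
\sup_n\ee\exp\big(c\|u^n\|_\infty^2\big)<\infty .
\end{equation}

Suppose that $d=4$, and let $z,z'$ correspond to $g,g'\in\rr^m$. By
\eqref{N}, $|N(z)-N(z')|_{t,a}\le Cq(g-g')$ for $a=1,2$. Thus \eqref{interp}
gives
$$
\|\Phi(g)-\Phi(g')\|_\infty^2\le C\big(M_0(g)+M_0(g')\big)\,q(g-g').
$$
In view of Lemma \ref{key}(c), Lemma \ref{crit} applies with
$M=CM_0+\|D\Phi\|$. So the law of $u^n$ satisfies $\TT_2(C)$, with $C$
independent of $n$.

We now pass to the limit, in both dimensions. By Skorokhod's theorem we may
assume that $Z^n(g)\to Z$ a.s. in $\CC(\Lambda_{R+1})$. Since
$\sup|b_n-b|\to0$, Gronwall's lemma shows that $v^n\to\GG b(u)$ in $L^2$ on
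the time slices of $\Lambda_{R+1}$, uniformly in $t$. For a spatial mollifier
$\chi_\varepsilon$, the sequence $v^n*\chi_\varepsilon$ therefore converges
a.s. in $\CC(\Lambda)$. By Lemma \ref{key}(b),
$\sup_n\ee\|v^n*\chi_\varepsilon-v^n\|_\infty\to0$ as $\varepsilon\to0$.
Hence $(v^n)$ is Cauchy in probability in $\CC(\Lambda)$. It follows that $u$
has a continuous version and that the laws of $u^n$ converge weakly to
$\pp_\nu$.

The inequality $\TT_2(C)$ is preserved under weak limits
\cite[Lemma 2.2]{DGW}, which proves (b). By \eqref{gauss} and Fatou's lemma,
$\ee\exp(c\|u\|_\infty^2)<\infty$. This integrability implies $\TT_1$
\cite[Theorem 2.3]{DGW}, which proves (c).
\end{proof}

\subsection{Two lemmas for the counterexamples}
From now on $d\ge4$ and $\kappa=(d-3)/2$. Let
$I^\kappa h(t)=\Gamma(\kappa)^{-1}\int_0^t(t-s)^{\kappa-1}h(s)ds$, and define
the light cone integral
$$
J_f(t)=\int_{|y|<t}f(t-|y|,y)\,|y|^{-\kappa-1}dy,\qquad 0\le t\le T .
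$$
The first lemma says that if $J_f$ varies rapidly, then $\GG f$ is large.

\begin{lem}\label{focus}
Let $|f|\le1$ and $\|\GG f\|_\infty<\infty$. Then $J_f=I^\kappa h_1+h_2$ a.e.
on $[0,T]$, where $|h_1|\le C\|\GG f\|_\infty$ and $\Lip h_2\le C$. In
particular, if $d\in\{4,5\}$ and $f$ is continuous on $\Lambda$, then
\begin{equation}\label{J}
|J_f(t)-J_f(t')|\le C\|\GG f\|_\infty|t-t'|^\kappa+C|t-t'| .
\end{equation}
\end{lem}

\begin{proof}
The Laplace transform of $G$ in time is the Green function of $p^2-\Delta$,
namely $(2\pi)^{-d/2}(p/|y|)^{\kappa+1/2}K_{\kappa+1/2}(p|y|)$. The Legendre
function $P_\kappa$ satisfies
$$
\int_1^\infty e^{-ps}P_\kappa(s)\,ds=\sqrt{2/(\pi p)}\,K_{\kappa+1/2}(p),
$$
see \cite[7.141]{GR}. Let $f$ be smooth and
$h_1(t)=2(2\pi)^{\kappa+1}\GG f(t,0)$. Comparing Laplace transforms gives
$$
I^{\kappa+1}h_1(t)=\iint_{s>0,\ s+|y|<t}|y|^{-\kappa-1}
P_\kappa\Big(\frac{t-s}{|y|}\Big)f(s,y)\,dy\,ds .
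$$
Differentiate in $t$ and use $P_\kappa(1)=1$. We obtain
$I^\kappa h_1=J_f-h_2$, where
\begin{align*}
-h_2'(t)={}&P_\kappa'(1)\int_{|y|<t}|y|^{-\kappa-2}f(t-|y|,y)\,dy\\
&+\iint_{s>0,\ s+|y|<t}|y|^{-\kappa-3}
P_\kappa''\Big(\frac{t-s}{|y|}\Big)f(s,y)\,dy\,ds .
\end{align*}
Since $|P''_\kappa(s)|\le Cs^{\kappa-2}$ on $[1,\infty)$, the last integrand
is at most $C(t-s)^{\kappa-2}|y|^{2-d}$ in absolute value. Hence
$|h_2'|\le C$.

A general $f$ is extended by zero and convolved with a space-time mollifier
supported in $\{t>0\}$. As $R>T$, the bound on $h_1$ holds for these
approximations. Their cone integrals converge to $J_f$ in $L^1(0,T)$, and we
take weak-$*$ limits of $h_1$ and $h_2$. Finally, \eqref{J} holds because
$I^\kappa$ maps bounded functions to $\kappa$-H\"older functions for
$\kappa\in\{\frac12,1\}$.
\end{proof}

The second lemma is a standard type of estimate on the growth of small sets.

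\begin{lem}\label{grow}
Let $A$ be a Borel set with $\pi(A)>0$, let $A^\rho=\{\dist(\cdot,A)<\rho\}$,
and suppose that $p:=\pi(A^\rho)\le\frac12$.
\begin{itemize}
\item[(a)] $\TT_2(C)$ implies $\rho^2\le6C\log(3p/\pi(A))$.
\item[(b)] $\LS(C)$ implies
$\rho\sqrt{\log(1/p)}\le\sqrt{2eC}\,\log(ep/\pi(A))$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $\pi'=(1-2p)\pi+2p\,\pi(\cdot|A)$. Every coupling of $\pi'$ with
$\pi$ moves a mass of at least $p$ from $A$ to the complement of $A^\rho$.
Hence $W_2(\pi',\pi)^2\ge p\rho^2$. On the other hand,
$\mathbf H(\pi'|\pi)\le3p\log(3p/\pi(A))$.

(b) Put $\varepsilon^2=2eC/\log(1/p)$ and
$p_i=\pi(\dist(\cdot,A)\le i\varepsilon)$. For $(i+1)\varepsilon<\rho$, take
$\phi=1\wedge(i+1-\dist(\cdot,A)/\varepsilon)_+$. Jensen's inequality and
$\LS(C)$ give
$$
p_i\log(1/p)\le\Ent_\pi(\phi^2)\le2Cp_{i+1}/\varepsilon^2,
$$
so $p_{i+1}\ge ep_i$. This can be iterated at least $\rho/\varepsilon-1$
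times.
\end{proof}

\subsection{The proof of Theorem \ref{neg}}
\begin{proof}[Proof of part (a)]
{\it Step 1: the drift.} Let $j_d(|\xi|)$ be the Fourier transform of the
uniform probability on the unit sphere. The covariance of the spherical means
$\bar Z(t,0,r)$ is
$$
\Gamma(t,r;t',r')=\int\!\!\int_0^{t\wedge t'}\hat G(t-s,\xi)\hat G(t'-s,\xi)
\,j_d(r|\xi|)\,j_d(r'|\xi|)\,ds\,\mu(d\xi).
$$
Since $|j_d(s)|+|j_d'(s)|\le C(1+s)^{-3/2}$, the derivative
$\partial_r\Gamma$ exists and is continuous for $r,r'>0$. Let $t_*=T/2$. The
variance $\Gamma(t_*,r;t_*,r)$ is positive and continuous in $r\ge0$. It is
strictly smaller for $r>0$ than for $r=0$. Hence there is $r_*\in(0,T/2)$
with $\partial_r\Gamma(t_*,r_*;t_*,r_*)<0$. Put $t_0=t_*+r_*<T$.

For $\delta>0$ let $I=[t_*-\delta,t_*+\delta]$ and
$I'=[t_*-2\delta,t_*+2\delta]$, and define
$$
\ell(f)=\frac1{2\delta}\int_I\bar f(t,0,t_0-t)\,dt,\quad\Xi=\ell(Z),\quad
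s_0^2=\ee\Xi^2,\quad U=\frac{\ee[\Xi Z]}{s_0^2}.
$$
Then $U$ is radial, $\ell(U)=1$, and $Z=\Xi U+Z^\perp$ with $Z^\perp$
independent of $\Xi$. Let $\|\cdot\|_{\rm H}$ be the H\"older norm of order
$\alpha/4$ on $\Lambda$, including the supremum. By \eqref{incr}, it is
finite for $U$ and a.s. finite for $Z^\perp$. By the continuity of $\Gamma$
and $\partial_r\Gamma$, we can fix $\delta<r_*/8$ so small that the set
$O=\{t\in I',\ ||x|-r_*|\le8\delta\}$ lies in $\Lambda$ and
\begin{equation}\label{U}
\tfrac34\le U\le\tfrac54,\qquad-C\le\partial_rU\le-c\qquad\text{on }O .
\end{equation}

Put $a(t)=U(t,x)|_{|x|=t_0-t}$ for $t\in I'$. Choose $D$ such that
$\|U\|_\infty+\|Z^\perp\|_\infty\le D/2$ with probability at least
$\frac12$. Choose smooth functions $\chi,\theta$ with
$1_I\le\chi\le1_{I'}$ and $1_{[-1,1]}\le\theta\le1_{(-2,2)}$. Our drift is
$$
b(t,u)=\chi(t)\sum_{n\ge1}\theta\Big(\frac{u-\la_na(t)}D\Big),
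\qquad\la_n=8^nD .
$$
The bumps have disjoint supports. So $0\le b\le\chi$, and all $u$-derivatives
of $b$ are bounded. By Theorem \ref{pos}, we may restrict attention to paths
$Z$ for which $u=\Psi(Z)$ is continuous. Write $v=u-Z=\GG b(u)$.

For $0\le\eta\le\delta$, let $S_\eta=\{t\in I',\ t+|x|=t_0+\eta\}$. We equip
this piece of cone with the measure $\mm_\eta=\chi(t)|x|^{-\kappa-1}dx$. The
functional $\ell$ is integration against a measure comparable to $\mm_0$ on
$S:=S_0\cap\{t\in I\}$. By \eqref{energy}, every path satisfies
\begin{equation}\label{v}
\|v\|_{L^2(\Lambda)}+\|v\|_{L^2(\mm_0)}+|\ell(v)|\le C .
\end{equation}
Below, $\la=\la_n$ with $n$ large, and the constants do not depend on $n$.

{\it Step 2: paths that focus.} The event
$$
\mathcal E=\{\la\le\Xi\le\la+1,\ \|U\|_\infty+\|Z^\perp\|_\infty\le D/2\}
$$
has probability at least $\exp(-\la^2/(2s_0^2)-C\la)$. Fix a path in
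$\mathcal E$, so that $\|Z-\la U\|_\infty\le D/2$. By \eqref{v}, the set
$\{|v|>\sqrt\la\}$ has volume at most $C/\la$. At the other points of $O$,
\eqref{U} shows that only the $n$-th bump can be nonzero, and this requires
$|U-a|\le3\la^{-1/2}$. By \eqref{U} again,
$\|b(u)\|_{L^2(O)}^2\le C\la^{-1/2}$. By finite speed of propagation,
$v=\GG(1_Ob(u))$ near $S_\eta$. So \eqref{energy} and Chebyshev's inequality
give
$$
\mm_\eta(|v|>D/2)\le C\la^{-1/2},\qquad0\le\eta\le\delta .
$$

On $S_0$ we have $U=a$, and therefore
\begin{equation}\label{pin0}
\mm_0(|u-\la a|>D)\le C\la^{-1/2}.
\end{equation}
Now take $\eta=C_1/\la$, with the constant $C_1$ so large that
$3D\le\la(a-U)\le C$ on $S_\eta$. Then $b(u)=0$ at the points of $S_\eta$
where $|v|\le D/2$. Consequently
\begin{equation}\label{jump}
J_{b(u)}(t_0)-J_{b(u)}(t_0+\eta)\ge\mm_0(S_0)-C\la^{-1/2}.
\end{equation}

{\it Step 3: nearby paths.} Put $\rho=\la^{(d-4)/2}\log\la$. Let $u$ be as in
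Step 2, and let $\tilde u=\Psi(\tilde Z)=\tilde Z+\tilde v$ be another path.
Write $\tilde Z=(\la-y)U+\tilde Z^\perp$, where $\la-y=\ell(\tilde Z)$. We
claim that for every $C_2$ there is $C_3\ge1$ such that, for large $n$, the
conditions
\begin{equation}\label{claim}
\|\tilde u-u\|_\infty<\rho,\qquad y\ge1,\qquad
\|\tilde Z^\perp\|_{\rm H}\le C_2\sqrt{\la y}
\end{equation}
imply $y\le C_3$.

Applying $\ell$ to $u-\tilde u$ and using \eqref{v}, we first get
$y\le\rho+C$. The function $\zeta=\tilde Z-\la U$ therefore satisfies
\begin{equation}\label{zeta}
\begin{gathered}
\ell(\zeta)=-y,\qquad\|\zeta\|_{\rm H}\le C\sqrt{\la y},\qquad
\|\zeta\|_{L^2(\Lambda)}\le C\rho,\\
\|v-\tilde v\|_\infty\le\rho+D+\|\zeta\|_\infty .
\end{gathered}
\end{equation}
Put $\varepsilon=\la^{-1/2}+\la^{-\kappa}\|v-\tilde v\|_\infty$, and apply
\eqref{J} to $f=b(u)-b(\tilde u)$. By \eqref{jump} and $b\ge0$,
$$
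J_{b(\tilde u)}(t_0)\ge J_{b(\tilde u)}(t_0)-J_{b(\tilde u)}(t_0+\eta)
\ge\mm_0(S_0)-C\varepsilon .
$$
Since $b\le\chi$, some bump is nonzero for $\tilde u$ at all points of $S_0$
outside a set of $\mm_0$-measure at most $C\varepsilon$. Wherever
$|u-\la a|\le D$, it must be the $n$-th bump, because $\rho=o(\la)$. With
\eqref{pin0}, this shows that
\begin{equation}\label{bad}
B:=\{(t,x)\in S:\ |\tilde u-\la a|>2D\}\quad\text{satisfies}\quad
\mm_0(B)\le C\varepsilon .
\end{equation}
On $S\setminus B$ we have $|\zeta|\le2D+|\tilde v|$. So, by \eqref{v},
\begin{equation}\label{y}
y\le C+C\int_B|\zeta|\,d\mm_0 .
\end{equation}

Let $d=4$, so that $\kappa=\frac12$ and $\rho=\log\la$. There is
$\vartheta\in(0,1)$ such that $\|\zeta\|_\infty\le
C\|\zeta\|_{L^2(\Lambda)}^\vartheta\|\zeta\|_{\rm H}^{1-\vartheta}$. Hence
\eqref{zeta} gives $\varepsilon\le C\la^{-\vartheta/2}\log\la$. Moreover
$|\zeta|\le\rho+D+|v|+|\tilde v|$ everywhere. By \eqref{v}, \eqref{bad} and
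\eqref{y}, we get $y\le C+C\varepsilon\rho\le C$.

Let $d=5$, so that $\kappa=1$ and $\rho=\sqrt\la\log\la$. Now \eqref{zeta}
gives
$$
\varepsilon\le C\sqrt{y/\la}\,\log\la\le\la^{-1/5}.
$$
By \eqref{v} and \eqref{bad}, the subset
$B\cup\{|\tilde v|>\varepsilon^{-1/2}\}$ of $S$ has measure at most
$C\varepsilon$. A small ball of radius $s$ centered on $S$ meets $S$ in a set
of measure at least $cs^5$. So every point of $S$ is within
$C\varepsilon^{1/5}$ of a point where $|\zeta|\le2D+\varepsilon^{-1/2}$, and
$$
\sup_S|\zeta|\le C\varepsilon^{-1/2}+C\varepsilon^{\alpha/20}\sqrt{\la y}.
$$
Inserting this into \eqref{y}, we find
$$
y\le C+C\varepsilon^{1+\alpha/20}\sqrt{\la y}
\le C+C\la^{-\alpha/100}(\log\la)\,y .
$$
For large $n$ the last term is at most $y/2$. The claim is proved.

{\it Step 4: conclusion.} Let $A\subset\CC(\Lambda)$ be the closure of the
set of the paths $u$ of Step 2. By Step 3, a solution can lie in $A^\rho$
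only if $\Xi\ge\la-C_3$, or if $\Xi\le\la-1$ and
$\|Z^\perp\|_{\rm H}>C_2\sqrt{\la(\la-\Xi)}$. By independence and Fernique's
theorem, the second event has probability at most
$$
C\int_1^\infty\exp\Big(-\frac{\la^2}{2s_0^2}+\frac{\la y}{s_0^2}
-cC_2^2\la y\Big)dy\le\exp\Big(-\frac{\la^2}{2s_0^2}\Big),
$$
once $C_2$ has been fixed large enough. Therefore
$$
e^{-\la^2/(2s_0^2)-C\la}\le\pp_\nu(A)\le\pp_\nu(A^\rho)
\le e^{-\la^2/(2s_0^2)+C\la}.
$$
By Lemma \ref{grow}, $\LS$ would imply $\rho\le C$, which is false for $d=4$
and for $d=5$. Likewise $\TT_2$ would imply $\rho^2\le C\la$, which is false
for $d=5$.
\end{proof}

\begin{proof}[Proof of part (b)]
Now $\kappa>1$. Fix a nonzero $\psi\ge0$ in $\CC_c^\infty((T/4,3T/4))$, and
put $W(s,y)=\psi(s+|y|)|y|^{-\kappa-1}$. Then $W\in L^2(\Lambda)$. The
operator $I^\kappa$ maps $L^\infty(0,T)$ to $W^{\kappa,\infty}$ if $\kappa$
is an integer, and to $\CC^\kappa$ otherwise. So Lemma \ref{focus} implies,
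for $|f|\le1$ and $\la\ge1$,
\begin{equation}\label{osc}
\begin{split}
\Big|\iint_\Lambda fWe^{-i\la(s+|y|)}dy\,ds\Big|
&=\Big|\int\psi(t)J_f(t)e^{-i\la t}dt\Big|\\
&\le C\la^{-\kappa}\|\GG f\|_\infty+C\la^{-1}.
\end{split}
\end{equation}

Let $\delta>0$ be small. Choose $\chi\in\CC_c^\infty(\rr)$ equal to $1$ on
$[\delta,2\delta]$ and supported in $[\delta-\delta^2,2\delta+\delta^2]$.
Choose $\chi_1\in\CC_c^\infty(\rr^d\setminus\{0\})$ equal to $1$ for
$T/8\le|x|\le T$. Put
$$
U(t,x)=\chi(t)\chi_1(x)(t+|x|),\qquad u_\la=\Psi(Z+\la U)=\la U+Z+v_\la .
$$
Since $v_\la=\GG\sin u_\la$, the family $(v_\la)$ is bounded in
$H^1(\Lambda)$, and the $L^2$ norm of $v_\la$ on the slice at time $t$ is at
most $Ct^2$. For each path $Z$, the functions $e^{\pm i(Z+v_\la)}W$ thus lie
in a compact subset of $L^1(\Lambda)$. On such a set the Riemann--Lebesgue
lemma, in the variable $s+|y|$, holds uniformly.

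Take $f=\sin u_\la$ in the first integral of \eqref{osc}, and let
$\la\to\infty$. The times outside $[\delta-\delta^2,2\delta+\delta^2]$
contribute $o(1)$. The two intervals of length $\delta^2$ contribute at most
$C\delta^2$. For $s\in[\delta,2\delta]$ we have $U=s+|y|$ on the support of
$W$, so these times contribute
$$
\frac1{2i}\int_\delta^{2\delta}\!\!\int e^{i(Z+v_\la)}W\,dy\,ds+o(1).
$$
Consider the event that $|Z|\le\frac12$ on $\Lambda\cap\{t\le2\delta\}$. On
this event the last integral has modulus at least $c\delta-C\delta^3$, with
$c$ and $C$ independent of $\delta$. Fix $\delta$ so small that $c\delta$
dominates the error terms and the event has probability at least $\frac12$.
On the event, \eqref{osc} and $\kappa>1$ give
$\liminf_{\la\to\infty}\la^{-\kappa}\|u_\la\|_\infty\ge2c_1$, for a
deterministic $c_1>0$. By Fatou's lemma,
$\pp(\|u_\la\|_\infty\ge c_1\la^\kappa)\ge\frac14$ for large $\la$.

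Finally, $U=\GG h$ with $h=(\partial_t^2-\Delta)U\in\CC_c^\infty$, and
$\iint|\hat h|^2|\xi|^{d-\beta}d\xi\,dt<\infty$. So $U$ belongs to the
Cameron--Martin space of $Z$. The Cameron--Martin formula and the
Cauchy--Schwarz inequality give
$$
\tfrac1{16}\le\pp(\|u_\la\|_\infty\ge c_1\la^\kappa)^2
\le e^{C\la^2}\,\pp(\|u\|_\infty\ge c_1\la^\kappa).
$$
The stated bound follows with $r=c_1\la^\kappa$. Each of $\TT_1$, $\TT_2$ and
$\LS$ would force $\|u\|_\infty$ to have a Gaussian tail. This is impossible
because $4/(d-3)<2$.
\end{proof}

\end{document}
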